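# A Threshold Proof of the Potential Winner Theorem for Multi-Unit Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**: In this paper we give a simpler proof of the main theorem of Bassamboo, Gupta and Juneja on single item, $N$ unit auctions with all-or-nothing bids. The theorem covers every rule under which deleting a loser, or deleting a winner together with its units, does not affect the other bids. It identifies at most $N$ of the bids received so far as the only ones that can still win. We label each bid by the smallest supply at which it wins, and obtain the whole theorem from one two-case comparison of a pair of bids. Under the same two assumptions, the argument also applies to auctions of several items.

## 1. INTRODUCTION

An online auction may receive far more bids than it has units to sell, and the auctioneer would like to forget most of them. When each bid asks for all or nothing, it is not safe to forget all the current losers. A later bid may displace a large winner and leave just enough units for a bid that was losing.

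Bassamboo, Gupta and Juneja (2001, Theorem 1) settled which bids suffice, under two assumptions on the winner determination rule that we recall in Section 3. Their theorem has two parts. A bid can win later only if it wins now at some supply between 1 and $N$. Moreover, each additional unit of supply adds at most one bid to this set of potential winners. Their proof is already short, but it treats the two parts by separate arguments.

In this paper we derive both parts from a single observation. Call the smallest supply at which a bid wins its *threshold*. We fix a bid at its threshold, delete one competitor, and look at the outcome. This shows at once that the deletion does not raise the threshold and that the competitor had a different threshold. These two facts are the two parts of the theorem. We use no result beyond the two assumptions. The device of deleting a winner in order to reach a smaller supply comes from the original proof.

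There is a related literature on bidder support, in which potential winners are called *live* bids. We refer the reader to Adomavicius and Gupta (2005) for distinct items, to Adomavicius, Gupta and Yang (2019) for identical units, and to Sen and Bagchi (2014) and Adomavicius, Gupta and Yang (2022) for several units of several items. To our knowledge these works concern revenue maximization, and for that rule we claim no novelty in describing or counting live bids through smaller auctions. For arbitrary rules satisfying the two assumptions, the only earlier proof known to us is the original one, and it is the proof with which we compare ours.

The assumptions are also familiar in economic theory. The first is irrelevance of rejected contracts (see Aygün and Sönmez 2013), and the second is a form of the consistency principle (see Thomson 2011).

In Section 2 we describe the model. In Section 3 we state and prove the theorem. Section 4 compares the two proofs, examines the assumptions and treats auctions of several items. Section 5 concludes. The Appendix contains the proofs for Section 4, which the main theorem does not need.

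## 2. MULTI-UNIT AUCTIONS: AN OVERVIEW

Each bid $b$ requests a positive integer number $Q(b)$ of units and accepts no partial assignment. All sets of bids are finite. A *winner determination rule* assigns to each set of bids $Z$ and each integer supply $q\ge 0$ a set of winners $W(Z,q)\subseteq Z$, whose requests total at most $q$. In particular, $W(Z,0)=\emptyset$. The rule is fixed, so we omit it from the notation. We say that $b\in Z$ *wins at* $q$ if $b\in W(Z,q)$, and that it *loses at* $q$ otherwise.

For example, the *greedy rule* scans the bids in a fixed priority order, usually by decreasing price per unit. It accepts each bid that fits in the remaining supply.

Consider any moment during an auction of $N\ge1$ units. Let $S$ denote the bids that have arrived and $S^*$ the disjoint set of bids still to come. The final winners are then $W(S\cup S^*,N)$.

## 3. IDENTIFYING POTENTIAL WINNERS BY THEIR THRESHOLDS

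We begin with an example. Five bids, listed in priority order, compete under the greedy rule.

| Bid | $b_1$ | $b_2$ | $b_3$ | $b_4$ | $b_5$ |
|---|---|---|---|---|---|
| Units requested | 4 | 2 | 3 | 1 | 1 |
| Smallest supply at which it wins | 4 | 2 | 9 | 1 | 8 |
| The same, after $b_1$ is deleted | – | 2 | 5 | 1 | 4 |

No two bids first win at the same supply, and deleting $b_1$ increases none of these supplies. We show that this always happens under the following assumptions, which are Assumptions 2 and 3 of Bassamboo et al. (2001).

**Assumption A** *For all $Z$ and $q$, if $c\in Z$ loses at $q$, then $W(Z-\{c\},\,q)=W(Z,q)$.*

**Assumption B** *For all $Z$ and $q$, if $c\in Z$ wins at $q$, then $W(Z-\{c\},\,q-Q(c))=W(Z,q)-\{c\}$.*

For $b\in Z$, let the *threshold* $\theta(b,Z)$ be the least $q$ with $b\in W(Z,q)$, or $\infty$ if there is none. A finite threshold is a positive integer. The set of potential winners, called the Refined Filter Structure by Bassamboo et al., is

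$$G(S,j)=\bigcup_{q=1}^{j}W(S,q)=\{b\in S:\ \theta(b,S)\le j\}.$$

**Theorem 1** (Bassamboo, Gupta and Juneja) *Under Assumptions A and B, for all disjoint $S$, $S^*$ and all $N\geq 1$,*

$$W(S\cup S^*,N)\cap S\ \subseteq\ G(S,N), \tag{1}$$

*and for all $j\ge1$,*

$$|G(S,j)|\ \le\ |G(S,j-1)|+1\ \le\ j. \tag{2}$$

**Proof**: Let $b$ and $c$ be distinct bids of a set $Z$, with $q=\theta(b,Z)$ finite. Delete $c$.

- If $c$ lost at $q$, then $b$ still wins at $q$, by A.
- If $c$ won at $q$, then $b$ now wins at $q'=q-Q(c)<q$, by B. Before the deletion $b$ lost at $q'$, so the deletion changed the outcome there. By A, $c$ was therefore a winner at $q'$.

In both cases $b$ now wins at a supply of at most $q$, and $q$ was not the first supply at which $c$ won. That is,

$$\theta(b,Z-\{c\})\ \le\ \theta(b,Z)\ \ne\ \theta(c,Z). \tag{3}$$

A final winner in $S$ has threshold at most $N$ in $S\cup S^*$. By the left half of (3), its threshold stays at most $N$ as the bids of $S^*$ are deleted one at a time. This is (1). By the right half of (3), each of $1,\dots,j$ is the threshold of at most one bid of $S$. This is (2). □

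Thus the potential winners fit in an array with $N$ cells, each bid occupying the cell numbered by its threshold. No cell holds two bids. A new arrival can move an earlier bid only towards the end of the array or out of it, and a bid outside the array never enters it later.

## 4. DISCUSSION OF SOME RELATED ISSUES

### 4.1 Comparison with the Original Proof

Bassamboo et al. prove (1) by an elimination in two stages. They first remove the losers in $S^*$. They then remove the set $Z_2$ of winners in $S^*$, keeping account of the units these take, and arrive at

$$W(S\cup S^*,N)\cap S=W\Big(S,\ N-\sum_{c\in Z_2}Q(c)\Big).$$

For (2) they start afresh with an induction on the supply, and derive a contradiction from two bids $b_1,b_2$ that enter together at supply $m+1$. This step uses the inclusion

$$W(S-\{b_1\},\,m+1-Q(b_1))\subseteq G(S,m),$$

which they state without argument. The inclusion is correct, but it needs a further application of Assumption A, using the fact that $b_1$ loses at every supply up to $m$.

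Our proof replaces the two arguments by the single statement (3). It does not split $S^*$, sum quantities or follow a whole winner set through a sequence of deletions. It needs no induction on the supply and no argument by contradiction, and every use of an assumption is written out. The saving is mainly one of structure, since the original is itself brief. It comes from tracking only an upper bound on one number per bid. The exact identity displayed above is not part of the theorem, and we bypass it.

### 4.2 Role of the Two Assumptions

Our proof of each half of (3) uses both assumptions. Neither part of the theorem can be proved from just one of them.

**Proposition 1** *There is a rule satisfying Assumption A for which both (1) and (2) fail. There is also a rule satisfying Assumption B for which both fail.*

The examples are given in the Appendix.

### 4.3 Auctions of Several Items

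Bassamboo et al. ask how their ideas extend to combinatorial auctions. Suppose that there are $d$ items and that the supply is $\mathbf N=(N_1,\dots,N_d)$. Each request $Q(b)$ is now a nonzero vector of nonnegative integers, and the total request of the winners may not exceed the supply in any coordinate. Let $G(S,\mathbf N)$ be the union of the sets $W(S,\mathbf q)$ over all integer vectors $\mathbf 0\le\mathbf q\le\mathbf N$.

The proof of Theorem 1 uses only one fact about $q-Q(c)$, namely that it is a supply which comes before $q$. It therefore carries over.

**Proposition 2** *If Assumptions A and B hold for vector supplies, then for all disjoint $S$ and $S^*$,*

$$W(S\cup S^*,\mathbf N)\cap S\subseteq G(S,\mathbf N)\qquad\text{and}\qquad |G(S,\mathbf N)|\le\prod_{i=1}^d(N_i+1)-1.$$

The details are in the Appendix.

## 5. CONCLUSION AND FURTHER RESEARCH AREAS

In this paper we showed that, under Assumptions A and B, finite thresholds are distinct and do not rise when a competitor is deleted. One comparison of two bids proves both facts, and together they give the potential winner theorem in full.

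The argument does not say how quickly thresholds can be updated when a bid arrives, which depends on the rule. It also does not cover the retraction of bids, since a retraction may lower the threshold of a bid that has already been discarded. It would be useful to know how many bids must be kept under Assumptions A and B when a bounded number of retractions is allowed.

## 6. APPENDIX

**PROOF of Proposition 1:** In both examples every bid requests one unit.

First let the only possible bids be $a$ and $b$. Put $W(\{a,b\},q)=\{a,b\}$ for $q\ge2$, and let every other auction have no winners. An auction with a loser has no winners either before or after that loser is deleted, so A holds. Taking $S=\{a\}$, $S^*=\{b\}$ and $N=2$ violates (1). Also $|G(\{a,b\},1)|=0$ and $|G(\{a,b\},2)|=2$, which violates (2).

Next let the only possible bids be $a$, $b$ and $c$. Let $W(Z,q)$ consist of the first $\min(q,|Z|)$ bids of $Z$ in alphabetical order, with the one exception $W(\{a,b,c\},1)=\{c\}$. In the exceptional auction, deleting the winner and its unit leaves no winners, as B requires. In any other auction, deleting a winner and its unit leads to a non-exceptional auction, which the remaining winners win in alphabetical order. Hence B holds. Taking $S=\{b,c\}$, $S^*=\{a\}$ and $N=1$ violates (1), because $G(S,1)=\{b\}$. Also $|G(\{a,b,c\},2)|=3$, which violates (2). □

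**PROOF of Proposition 2:** List the integer vectors $\mathbf 0\le\mathbf q\le\mathbf N$ in lexicographic order. Let $\theta(b,Z)$ be the first listed vector at which $b$ wins, or $\infty$ if there is none. Then $G(S,\mathbf N)$ is the set of bids with finite threshold in $S$.

If $c$ wins at a listed vector $\mathbf q$, then $\mathbf q-Q(c)$ is also listed and comes earlier. The two cases in the proof of Theorem 1 therefore give (3), with $\le$ read in the order of the list. By its left half, a final winner in $S$ keeps a finite threshold as the bids of $S^*$ are deleted. By its right half, the bids of $G(S,\mathbf N)$ have distinct thresholds. No bid wins at $\mathbf 0$, and the list has $\prod_i(N_i+1)-1$ other entries. □
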